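# Minimal Diffusion Vectors for Memoryless Linear Incremental Least Squares Over Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the randomized incremental algorithm of You, Song and Qiu, $N$ sensors with $m$ measurements each pass around an $n$-dimensional vector and average it to obtain the least squares (LS) estimate of $n$ parameters. The mean square error is $O(1/t)$. This paper asks how long the vector must be for a better rate to be possible. We consider mean-square stable linear algorithms with memoryless sensors and a finite-state Markov schedule, which may be periodic. The gains of a sensor may be arbitrary functions of its own observation matrix. If $N\ge3$ and $(N-1)m\ge n$, the answer is exactly $n+1$. In dimension $n$, every such algorithm has mean square error at least of order $1/t$ on some instance, while one additional scalar permits geometric convergence. If the activation is uniform and independent and each sensor has a single rule, the answer becomes $Nn$ when $m\ge n$.

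**Keywords:** Distributed estimation, least squares, incremental algorithm, communication load, lower bound.

## 1. INTRODUCTION

An incremental algorithm solves an estimation problem by circulating one message among the sensors. You et al. [2014] showed that a message of dimension $n$, the number of unknowns, is enough to compute the LS estimate with a constant step size. Their sensors are activated independently at random, and each keeps a temporal average of the diffusion vectors that visit it. They also observed that the same average is biased under cyclic activation. Thus randomness removes the bias, at the cost of a slow rate. Their algorithm is, however, only one way of using an $n$-dimensional message. Could better local gains, or a better schedule, remove both the bias and the noise?

Several results bear on this question. The $O(1/t)$ mean square error of constant step-size averaging is well understood [Bach and Moulines 2013], and so is the bias caused by Markovian sampling [Huo et al. 2022]. Geometric convergence can be obtained by storing a table of vectors, as in Finito and MISO [Defazio et al. 2014, Mairal 2015]. Walkman achieves it with an $n$-dimensional message by distributing such a table among the sensors [Mao et al. 2020]. Known lower bounds of order $1/t$ rely on rows that have not yet been read [Epperly et al. 2024] or on hiding the sampled index [Arjevani 2017]. Neither obstacle is present when a fixed set of sensors is visited indefinitely.

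The closest results concern lifting in operator splitting. Ryu [2020] proved that three monotone operators admit no resolvent splitting without enlarging the state. Malitsky and Tam [2023] and Morin et al. [2024] determined the minimal lifting of frugal splittings. Those bounds treat deterministic iterations that combine operator evaluations with fixed coefficients, and they count the state kept between iterations. They do not cover randomization, temporal averaging, or gains computed from an explicitly known local matrix. We allow all three, restrict attention to LS problems, and count the numbers carried by each transmission.

Within the class of stable, linear, memoryless, finite-state algorithms, we show that the answer to the question is negative when $N\ge3$ and $(N-1)m\ge n$. The rate of You et al. is therefore optimal for its message size, and the obstruction disappears when a single scalar is added. The reason is a conflict between exactness and contraction. Exactness along a cycle of the schedule forces the transition matrix of that cycle to be the identity at certain complex data. Since its determinant is a product of local factors, the cycle cannot then contract volume at all admissible real data.

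Section 2 defines the class of algorithms, and Section 3 collects the fast ones. Section 4 states and proves the main results. Section 5 gives an example, and Section 6 lists what remains open.

## 2. PROBLEM FORMULATION

Sensor $i\in\mathcal V=\{1,\dots,N\}$ holds $H_i\in\mathbb R^{m\times n}$ and $y_i\in\mathbb R^m$, where $N\ge2$ and $Nm\ge n$. Stack these as $H\in\mathbb R^{Nm\times n}$ and $y\in\mathbb R^{Nm}$, and put
$$Q_i=H_i^TH_i,\qquad b_i=H_i^Ty_i,\qquad Q=H^TH.$$
After a normalization, the admissible observation matrices form the set
$$\mathcal D=\{H:\ \|H_i\|\le1\text{ for all }i,\ Q\text{ is positive definite}\}.$$
The LS estimate is $\widehat\theta^*=Q^{-1}H^Ty$. The algorithm of You et al. [2014] is
$$z(t+1)=z(t)-\alpha\,(Q_{s(t)}z(t)-b_{s(t)}),\tag{1}$$
where the active sensors $s(t)$ are uniform, independent and identically distributed (i.i.d.).

We generalize (1) as follows. A *schedule* is an irreducible Markov chain $\sigma(t)$ on a finite set of modes. Its transition probabilities $p_{\sigma\tau}$ and its initial law do not depend on the data. Each mode $\sigma$ belongs to a sensor $\nu(\sigma)$, and every sensor has at least one mode. At time $t$, sensor $s(t)=\nu(\sigma(t))$ knows the mode, receives the diffusion vector $z(t)\in\mathbb R^d$, and computes
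$$\begin{aligned}z(t+1)&=A_{\sigma(t)}z(t)+B_{\sigma(t)}y_{s(t)},\qquad z(0)=0,\\ u(t)&=C_{\sigma(t)}z(t)+D_{\sigma(t)}y_{s(t)}\in\mathbb R^n.\end{aligned}\tag{2}$$
The matrices $A_\sigma,B_\sigma,C_\sigma,D_\sigma$ are arbitrary functions of $H_{\nu(\sigma)}$. Not even continuity is required. We call (2) an *algorithm of dimension $d$*. The sensors are memoryless in the sense that nothing from an earlier visit enters (2).

Let $m_i(t)$ count the visits to sensor $i$ before time $t$. The estimate $\widehat\theta_i(t)$ is the average of the outputs $u(k)$ over these visits, and is zero if there are none. The mean square error, taken over the schedule, is
$$e(t)=\sum_{i=1}^N\mathbb E\|\widehat\theta_i(t)-\widehat\theta^*\|^2 .$$

**Definition 1.** An algorithm is *stable* on $\mathcal D'\subseteq\mathcal D$ if, for each $H\in\mathcal D'$ and each initial mode, $\mathbb E\|A_{\sigma(t-1)}\cdots A_{\sigma(0)}\|^2$ tends to zero geometrically. It is *fast* on $\mathcal D'$ if $\liminf_{t\to\infty}t\,e(t)=0$ for all $H\in\mathcal D'$ and all $y$.

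If an algorithm is not fast, then some fixed instance satisfies $e(t)\ge c/t$ for a constant $c>0$ and all large $t$.

**Remark 2.** The class contains every periodic order, with periodic matrix gains and periodic averaging weights. It also contains random walks on a network, with rules that depend on the link used. It excludes diminishing step sizes, nonlinear updates and local gradient tables.

## 3. FAST INCREMENTAL LS

The four algorithms below are classical methods written in the form (2). They provide the upper bounds.

*(A) Coordinate descent, $d=n+1$.* Write $z=(x,a)\in\mathbb R^n\times\mathbb R$. The modes $(\ell,j)$, with $1\le\ell\le n$ and $j\in\mathcal V$, are visited periodically in lexicographic order. In mode $(\ell,j)$, sensor $j$ outputs $x$ and sets
$$a\leftarrow 1_{\{j>1\}}\,a+(Q_jx-b_j)_\ell .$$
If $j=N$, it then sets $x_\ell\leftarrow x_\ell-a/N$. Inserting relay modes lets this run on any connected undirected network.

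*(B) Cyclic updates, $d=n$, for $Nm=n$.* Apply (1) in cyclic order with $\alpha=1$, and output $z$.

*(C) Forward–backward splitting [Lions and Mercier 1979], $d=n$, for $N=2$.* The sensors alternate. Sensor 1 outputs $z$ and then sets $z\leftarrow z-(Q_1z-b_1)$. Sensor 2 sets $z\leftarrow(I+Q_2)^{-1}(z+b_2)$ and outputs the result.

*(D) Finito/MISO [Defazio et al. 2014, Mairal 2015], $d=Nn$.* Write $z=(z_1,\dots,z_N)$, with mean $\bar z$. The activation is uniform i.i.d. Sensor $j$ outputs $\bar z$ and sets $z_j\leftarrow\bar z-(Q_j\bar z-b_j)$.

**Lemma 3.** Algorithms (A)–(D) are stable on $\mathcal D$. Their outputs converge to $\widehat\theta^*$ geometrically in mean square, and $e(t)=O(t^{-2})$.

**Proof.** In (A), let $\xi=x-\widehat\theta^*$. Since $Q_{\ell\ell}\le N$, pass $\ell$ decreases $\xi^TQ\xi$ by at least $(Q\xi)_\ell^2/N$. A whole period without decrease forces $Q\xi=0$. Hence a period is a strict contraction in the $Q$-norm. The scalar $a$ is overwritten in each pass.

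In (B), $\widehat\theta^*$ is fixed by every update. In (C), it is fixed by a full period. Each linear factor $I-Q_j$ or $(I+Q_j)^{-1}$ fixes $\ker Q_j$ and strictly shortens all other vectors. The kernels have trivial intersection, so a period has norm less than one.

In (D), the vector with blocks $\widehat\theta^*-(Q_j\widehat\theta^*-b_j)$ has mean $\widehat\theta^*$ and is fixed by every update. The deviation $\xi$ from it satisfies
$$\mathbb E[\|\xi^+\|^2\mid\xi]=\Big(1-\frac1N\Big)\|\xi\|^2+\frac1N\sum_j\|(I-Q_j)\bar\xi\|^2\le\Big(1-\frac{\lambda_{\min}(Q)}{N^2}\Big)\|\xi\|^2 .$$
Moreover, $\max_j\|\xi_j\|$ never increases.

In all cases the outputs are bounded and $\sum_k\|u(k)-\widehat\theta^*\|$ has a finite second moment. Also, $m_i(t)$ is at least a fixed multiple of $t$ outside an event of geometrically small probability. This gives the bound on $e(t)$. ■

## 4. DIMENSION ANALYSIS

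The main result shows that algorithm (A) has the smallest possible dimension.

**Theorem 4.** Suppose that $N\ge3$ and $(N-1)m\ge n$.

(a) No algorithm (2) with $d\le n$ is both stable and fast on $\mathcal D$. Hence the minimal dimension of a stable fast algorithm is $n+1$.

(b) If $(N-2)m\ge n$, then no algorithm (2) with $d\le n$ is both stable and fast on any nonempty open subset of $\mathcal D$.

(c) Algorithm (1), with $u(t)=z(t)$ and $0<\alpha\le1$, is stable on $\mathcal D$ and has $e(t)=O(1/t)$. By (a), this order is optimal among algorithms of dimension $n$ that are stable on $\mathcal D$.

Together with (B) and (C), this gives a complete dichotomy in several cases, including that of scalar measurements.

**Corollary 5.** Suppose that $m\ge n$ or that $m$ divides $n$. An algorithm with $d\le n$ that is stable and fast on $\mathcal D$ exists if and only if $N=2$ or $Nm=n$.

Algorithm (A) uses a coordinated schedule. If the i.i.d. activation of (1) is kept, the message must be much longer.

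**Theorem 6.** Suppose that the modes are the sensors themselves and are uniform i.i.d. If an algorithm is stable and fast at a single $H\in\mathcal D$, then
$$d\ge\sum_{i=1}^N\operatorname{rank}H_i .$$
In particular, for $m\ge n$ the minimal dimension of such an algorithm that is stable and fast on $\mathcal D$ is $Nn$.

**Remark 7.** (a) Under a periodic schedule, the estimates of a stable algorithm converge at rate $1/t$ to some limits. Theorem 4 then says that a limit is wrong for some data. Under its hypotheses, the bias in Example 6 of You et al. [2014] cannot be removed in dimension $n$ by any stable choice of local gains, weights and periodic order.

(b) Theorem 4(b) shows that ill-conditioning is not the cause. The obstruction persists when every $H_i$ is known in advance up to an arbitrarily small error. If $H$ is known exactly, then $d=n$ suffices: one pass accumulates $\sum_iQ^{-1}b_i$ and a second pass distributes it.

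The proofs rest on three lemmas. Write $F_\sigma z=A_\sigma z+B_\sigma y_{\nu(\sigma)}$. Let $f(\sigma,z)\in\mathbb R^{Nn}$ have the block $C_\sigma z+D_\sigma y_{\nu(\sigma)}-\widehat\theta^*$ in position $\nu(\sigma)$, and zeros elsewhere.

A *closed walk* is a sequence of modes $\sigma_0,\dots,\sigma_\ell=\sigma_0$ with $\ell\ge1$ and positive transition probabilities. Along it, an initial vector $z$ returns as $Mz+Vy$, where $M=A_{\sigma_{\ell-1}}\cdots A_{\sigma_0}$. The outputs of sensor $\nu(\sigma_0)$ along the walk have mean $Cz+Dy$. The entries of $M,V,C,D$ are polynomials in the entries of the local matrices.

The first lemma reduces a fast randomized algorithm to its closed walks. It uses the standard martingale decomposition given by the Poisson equation [Meyn and Tweedie 2009].

**Lemma 8.** Let an algorithm be stable and fast at $H$.

(a) There are matrices $G_\sigma$, independent of $y$, with the following property. For each $y$ there are vectors $\gamma_\sigma$ and nonempty affine subspaces $L_\sigma\subseteq\mathbb R^d$ such that, with $g(\sigma,z)=G_\sigma z+\gamma_\sigma$,
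$$F_\sigma L_\sigma\subseteq L_\tau,\qquad f(\sigma,z)=g(\sigma,z)-g(\tau,F_\sigma z)\tag{3}$$
whenever $p_{\sigma\tau}>0$ and $z\in L_\sigma$. If the modes are i.i.d., $L_\sigma$ does not depend on $\sigma$.

(b) Every closed walk for which $I-M$ is invertible satisfies
$$C(I-M)^{-1}V+D=Q^{-1}H^T.\tag{4}$$

**Proof.** (a) Define $\mathcal Pg(\sigma,z)=\sum_\tau p_{\sigma\tau}g(\tau,F_\sigma z)$. Let $G_\sigma$ be the sum over $k\ge0$ of the linear parts of $\mathcal P^kf(\sigma,\cdot)$. The series converges by stability and does not involve $y$. If $g_0(\sigma,z)=G_\sigma z$, then $f-g_0+\mathcal Pg_0$ depends only on $\sigma$. The Poisson equation of the finite irreducible chain therefore gives vectors $\gamma_\sigma$ and a constant vector $c$ with
$$f=c+g-\mathcal Pg .$$
Put $w(k)=(\sigma(k),z(k))$ and $S(t)=\sum_{k<t}f(w(k))$. Then
$$S(t)=ct+g(w(0))-g(w(t))+\sum_{k<t}\Delta_k,\tag{5}$$
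where $\Delta_k=g(w(k+1))-\mathcal Pg(w(k))$ are martingale differences. Stability gives $\sup_k\mathbb E\|z(k)\|^2<\infty$, so $\mathbb E\|S(t)-ct\|^2=O(t)$.

Block $i$ of $S(t)$ equals $m_i(t)(\widehat\theta_i(t)-\widehat\theta^*)$. Hence $\mathbb E\|S(t)\|^2\le t^2e(t)$, which is $o(t)$ along a subsequence. It follows that $c=0$ and that $t^{-1}\sum_{k<t}\mathbb E\|\Delta_k\|^2\to0$ along that subsequence. Note that $\mathbb E\|\Delta_k\|^2=\mathbb E\,v(w(k))$ for the continuous nonnegative function
$$v(\sigma,z)=\sum_\tau p_{\sigma\tau}\|g(\tau,F_\sigma z)-\mathcal Pg(\sigma,z)\|^2 .$$

The averages of the laws of $w(0),\dots,w(t-1)$ are tight. Along a further subsequence they converge to a law $\mu$. This law is invariant because the maps $F_\sigma$ are continuous, and it satisfies $\int v\,d\mu=0$. By irreducibility, $\mu$ gives positive mass to every mode.

Let $L_\sigma$ be the affine hull of $\{z:(\sigma,z)\in\operatorname{supp}\mu\}$. Invariance gives the inclusion in (3). Since $v$ vanishes on the support, the identity in (3) holds there, and it extends to the affine hull. For i.i.d. modes, $\sigma(k)$ is independent of $z(k)$. Then $\mu$ is a product measure, and all $L_\sigma$ coincide.

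(b) The map $z\mapsto Mz+Vy$ sends $L_{\sigma_0}$ into itself, and $I-M$ is bijective on the direction space of $L_{\sigma_0}$. Hence its unique fixed point $(I-M)^{-1}Vy$ lies in $L_{\sigma_0}$. Starting there, the sum of (3) along the walk telescopes to zero. Block $\nu(\sigma_0)$ of this sum gives (4), since $y$ is arbitrary. ■

To extend (4) to complex data, we express it as a rank condition on
$$\Omega=\begin{bmatrix}I-M&V\\ QC&H^T-QD\end{bmatrix}.\tag{6}$$
When $Q$ and $I-M$ are invertible, (4) says that the Schur complement of $I-M$ vanishes, so $\operatorname{rank}\Omega=d$. For complex $H$ we keep $Q=H^TH$, without conjugation. Call $H\in\mathbb C^{Nm\times n}$ *isotropic* if
$$H^TH=0\quad\text{and}\quad\operatorname{rank}H\le Nm-n.$$
The next lemma is a local form of the familiar fact that a realization must contain the poles of the function it realizes [Kailath 1980].

**Lemma 9.** Let $M,V,C,D$ be continuous matrix functions of $H$ near an isotropic $H^0$. If $\operatorname{rank}\Omega\le d$ near $H^0$, then $\operatorname{rank}(I-M(H^0))\le d-n$.

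**Proof.** Let $R$ be the column space of $H^0$, and let $R^\perp$ be its orthogonal space for the bilinear form $a^Tb$. Then $R\subseteq R^\perp$ and $\dim R\le n\le\dim R^\perp$. Choose an $n$-dimensional space between $R$ and $R^\perp$, with basis matrix $Y$. Thus $Y^TH^0=0$, and $H^0=YP$ for some $n\times n$ matrix $P$.

Along the path $H=Y(P+\epsilon I)$,
$$\Omega=\begin{bmatrix}I&0\\0&(P+\epsilon I)^T\end{bmatrix}\begin{bmatrix}I-M&V\\ Y^THC&Y^T-Y^THD\end{bmatrix}.$$
For small $\epsilon\ne0$ the first factor is invertible, so the second has rank at most $d$. By continuity this also holds at $\epsilon=0$. There the bottom block row of the second factor is $[\,0\ \ Y^T]$, so its rank is at least $\operatorname{rank}(I-M(H^0))+n$. ■

The last lemma concerns the functional equation behind the Kac–Bernstein characterization of the Gaussian law [Kac 1939].

**Lemma 10.** Let $\varphi,\psi$ be nonzero rational functions on $\mathbb C^k$ such that
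$$\varphi(a)\psi(b)=\varphi\Big(\frac{3a+4b}5\Big)\,\psi\Big(\frac{3b-4a}5\Big).$$
Then $\varphi$ and $\psi$ are constant.

**Proof.** Any two of the four arguments form a coordinate system on $\mathbb C^{2k}$. So an irreducible polynomial in one argument is irreducible on $\mathbb C^{2k}$, and it is not proportional to a polynomial in another argument. By unique factorization, an irreducible factor of the reduced numerator or denominator of $\varphi(a)$ cannot be matched by any other factor in the equation. Hence there is no such factor. The same holds for $\psi$. ■

We also use three standard facts about a dominant morphism of irreducible complex varieties [Hartshorne 1977, Borel 1991]:

- Its image contains a dense Zariski open set.
- It is a submersion between smooth varieties on a dense Zariski open set.
- A regular function that is constant on its generic fibers is a rational function of the image point.

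**Proof of Theorem 4:**

Suppose that an algorithm with $d\le n$ is stable and fast on $\mathcal D$ in case (a), or on a nonempty open subset in case (b).

*Step 1: passage to complex data.* For $h\in\mathbb R^{m\times n}$, let $\Gamma(h)\in\mathbb R^K$ list the entries of $h$ and of $A_\sigma(h),B_\sigma(h),C_\sigma(h),D_\sigma(h)$ for all modes. Undefined entries are set to zero.

Let $\mathcal U\subset\mathbb R^{m\times n}$ be nonempty and open. The Zariski closure of $\Gamma(\mathcal U)$ in $\mathbb C^K$ has finitely many irreducible components, and the points of $\Gamma(\mathcal U)$ in each component are Zariski dense in it. Since $\mathcal U$ is Zariski dense in $\mathbb C^{m\times n}$, some component $X$ projects dominantly onto the $h$-coordinates. Put $E=\{h\in\mathcal U:\Gamma(h)\in X\}$.

In case (a), take the open unit ball as $\mathcal U$, and set $X_j=X$ and $E_j=E$ for all $j$. In case (b), take a product of open sets $\mathcal U_1\times\dots\times\mathcal U_N$ inside the given subset, and obtain $X_j,E_j$ from $\mathcal U_j$. In both cases $\mathbf X=\prod_jX_j$ is irreducible, and $\prod_j\Gamma(E_j)$ is Zariski dense in it.

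The polynomial $\det Q$ is not identically zero on $\mathbf X$. We may therefore fix $\bar H\in\prod_jE_j$ with $\det Q\ne0$. In case (a), the $N$ cyclic shifts of the blocks of $\bar H$ also lie in $E^N\cap\mathcal D$.

By stability, some path of modes has an arbitrarily small matrix product at all of these finitely many data simultaneously. Close it with a path of bounded length. This gives one closed walk such that
$$\|M\|<1\ \text{ at }\bar H,\text{ and in case (a) at all its cyclic shifts.}\tag{7}$$

For this walk, $\Omega$ is a polynomial matrix on $\mathbf X$. Let $\omega$ be any of its minors of order $d+1$. By Lemma 8(b), the product $\det Q\cdot\det(I-M)\cdot\omega$ vanishes on $\prod_j\Gamma(E_j)$, and hence on $\mathbf X$. The first two factors are nonzero at $\bar H$. Irreducibility now gives
$$\operatorname{rank}\Omega\le d\quad\text{everywhere on }\mathbf X .$$

*Step 2: the determinant at isotropic data.* Choose dense Zariski open sets $X_j^\circ\subseteq X_j$ on which the projection to $h$ is a submersion of smooth varieties. Their images $U_j$ are dense Zariski open sets. A local holomorphic section passes through each point of $X_j^\circ$. Composing with these sections, Lemma 9 applies at every point of $\prod_jX_j^\circ$ that lies over an isotropic $H$.

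Such points exist. Fix nonzero complex numbers $t_j$ with $\sum_jt_j^2=0$, and put $H_j=t_jh$. Then $H^TH=0$ and $\operatorname{rank}H\le m\le Nm-n$. For generic $h$, each $H_j$ lies in $U_j$. Lemma 9 thus excludes $d<n$. So $d=n$, and $M=I$ at all points of $\prod_jX_j^\circ$ over isotropic data.

Since determinants multiply,
$$\det M=\prod_{j=1}^N\delta_j(x_j),\qquad(x_1,\dots,x_N)\in\mathbf X,\tag{8}$$
where $\delta_j$ is the product of $\det A_\sigma$ over the steps of the walk made by sensor $j$.

A generic $H_j$ is a block of one of the isotropic matrices just constructed. Vary $x_j$ over that $H_j$ and keep the other coordinates fixed. The product (8) stays equal to one, so $\delta_j$ is constant and nonzero on the generic fibers in $X_j^\circ$. Hence $\delta_j$ agrees with a nonzero rational function $f_j$ of $H_j$. After shrinking $U_j$, we may assume that $f_j$ is regular and nowhere zero on $U_j$, and that
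$$\prod_{j=1}^Nf_j(H_j)=1\quad\text{for every isotropic }H\in\prod_jU_j.\tag{9}$$

*Step 3: proof of (a).* Fix $h\in\bigcap_jU_j$ and put $\varphi_j(t)=f_j(th)$. By (9), $\prod_j\varphi_j(t_j)=1$ whenever $\sum_jt_j^2=0$ and the $t_j$ avoid a fixed finite set.

Because $N\ge3$, a generic pair $(t_1,t_2)$ can be completed to such a tuple. The rotation in Lemma 10 preserves $t_1^2+t_2^2$, so the rotated pair has the same completion. Lemma 10 shows that $\varphi_1$ and $\varphi_2$ are constant. The same argument applies to every $\varphi_j$, and consequently
$$\prod_jf_j(h)=\prod_j\varphi_j(1)=1.$$
All $X_j$ equal $X$, so by density $\prod_j\delta_j(x)=1$ for every $x\in X$.

Now multiply (8) over the $N$ cyclic shifts of $\bar H$. Each sensor receives each block once, so the product is
$$\prod_{k=1}^N\prod_{j=1}^N\delta_j(\Gamma(\bar H_k))=1 .$$
By (7), each of the $N$ determinants has modulus less than one. This contradiction proves (a).

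*Step 4: proof of (b).* Put $r=\min\{2m,n\}$. The hypothesis gives $r\le(N-2)m$ and $r\le Nm-n$. Let $J\in\mathbb C^{Nm\times r}$ have $\begin{bmatrix}I_r\\0\end{bmatrix}$ as its first $2m$ rows and $\sqrt{-1}\begin{bmatrix}I_r\\0\end{bmatrix}$ as its remaining rows. Since $J^TJ=0$, all matrices
$$H=OJW,\qquad O\in SO(Nm,\mathbb C),\quad W\in\mathbb C^{r\times n},$$
are isotropic. The parameter space of this family is irreducible.

By QR factorization, every real $2m\times n$ matrix has the form $O_1\begin{bmatrix}W\\0\end{bmatrix}$ with $O_1\in SO(2m)$ and $W\in\mathbb R^{r\times n}$. So the family projects dominantly onto the pair $(H_1,H_2)$. Signed permutations of the rows show the same for any other pair of blocks. Therefore the parameters with $H\in\prod_jU_j$ form a dense open set, and a generic pair $(H_1,H_2)$ extends to an isotropic matrix in $\prod_jU_j$.

Rotating these two blocks as in Lemma 10 preserves both $H^TH$ and the rank. By (9) and Lemma 10, $f_1$ and $f_2$ are constant, and likewise every $f_j$. Their product is one, so $\det M=1$ on $\mathbf X$. This contradicts (7) and proves (b).

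*Step 5: proof of (c).* For $0<\alpha\le1$ and every $z$,
$$\frac1N\sum_j\|(I-\alpha Q_j)z\|^2\le\Big(1-\frac{\alpha\lambda_{\min}(Q)}N\Big)\|z\|^2,$$
which gives stability. Taking expectations in (1) shows that $\mathbb Ez(t)\to\widehat\theta^*$, as in Lemma 2 of You et al. [2014]. Also, $s(t)$ is independent of $z(t)$. Hence $c=0$ in (5), whose derivation used only stability, and $\mathbb E\|S(t)\|^2=O(t)$.

The event that every $m_i(t)$ is at least $t/(2N)$ thus contributes $O(1/t)$ to $e(t)$. Its complement has geometrically small probability. On the complement the estimates are $O(t)$, because $\|I-\alpha Q_j\|\le1$. ■

**Remark 11.** Parts (a) and (b) remain true if "fast" is replaced by mean square convergence of the outputs $u(t)$ to $\widehat\theta^*$. In that case $f$ vanishes on the support of $\mu$, so Lemma 8 holds with $g=0$.

**Proof of Theorem 6:**

Let $L(y)$ be the common affine subspace from Lemma 8(a). It is invariant under every $F_j$. Take $\sigma=\tau=i$ in (3), so that $\gamma_i$ cancels, and read off block $i$. This yields matrices $C_i',D_i'$, independent of $y$, such that
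$$Q^{-1}H^Ty=C_i'z+D_i'y_i\qquad\text{for all }z\in L(y).\tag{10}$$

Let $W_0$ be the sum, over all $y$, of the direction spaces of $L(y)$. It is invariant under every $A_j$, and (10) shows that every $C_i'$ vanishes on it. We may therefore work in $\mathbb R^d/W_0$. There $L(y)$ becomes a single point, which is fixed by all $F_j$.

By stability, some product of the $A_j$ has norm less than one. Its powers also tend to zero in the quotient, so no nonzero vector of the quotient is fixed by all $A_j$. The common fixed point of the $F_j$ is thus unique, and hence linear in $y$. Write it as $\sum_kZ_ky_k$. The fixed point equations give
$$(I-A_j)Z_k=0\qquad\text{for }j\ne k .$$

The ranges of the $Z_k$ are linearly independent. Indeed, suppose that $\sum_kv_k=0$ with $v_k$ in the range of $Z_k$. Then $v_k$ is fixed by $A_j$ for $j\ne k$. It is also fixed by $A_k$, since $v_k=-\sum_{j\ne k}v_j$. Hence $v_k=0$.

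Finally, (10) with any $i\ne k$ gives $C_i'Z_k=Q^{-1}H_k^T$. Therefore
$$d\ge\sum_k\operatorname{rank}Z_k\ge\sum_k\operatorname{rank}H_k .$$
For $m\ge n$, the set $\mathcal D$ contains matrices whose blocks all have rank $n$, and algorithm (D) attains $d=Nn$. ■

## 5. EXAMPLE

The simulation of You et al. [2014] has $N=20$ sensors, $n=3$ parameters and scalar measurements. For normalized data of this size, the results above give the following picture for stable algorithms of the form (2).

| Schedule | Dimension | Conclusion |
|---|---|---|
| Any periodic schedule | 3 | Some limiting estimate is biased on some instance |
| Any finite-state schedule | 3 | Order $1/t$ is the best mean square error valid for all instances, and (1) attains it |
| Periodic, algorithm (A) | 4 | Outputs converge geometrically, and $e(t)=O(t^{-2})$ |
| Uniform i.i.d., one rule per sensor | at most 19 | Not fast |
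| Uniform i.i.d., algorithm (D) | 60 | Outputs converge geometrically in mean square |

Since $(N-2)m\ge n$ here, the negative conclusions hold on every nonempty open set of admissible observation matrices.

## 6. CONCLUSION

For stable, linear, memoryless algorithms with a finite-state schedule, we have shown that beating the $1/t$ mean square error requires a diffusion vector of dimension exactly $n+1$, provided that $N\ge3$ and $(N-1)m\ge n$. Under uniform i.i.d. activation with one rule per sensor, the required dimension is $Nn$ when $m\ge n$. These results concern the size of each transmission, not the total traffic.

Three questions remain open. Theorem 4 does not cover $N\ge3$ with $n<Nm<n+m$. For $m<n$, the i.i.d. threshold is only located between $Nm$ and $Nn$. Finally, the proofs use both linearity and stability, and we do not know the minimal dimension for smooth nonlinear or marginally stable algorithms.
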